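# ON THE EXACT CONDITIONS FOR LEARNING A SADDLE POINT OF A 2-PERSON ZERO-SUM GAME

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Two players who repeat an unknown matrix game, each seeing only his own choices and random payoffs, can learn a pair of optimal strategies. Tanaka and Homma [1], extending Nazin and Poznyak [2], gave sufficient conditions for a regularized pseudogradient algorithm to converge with probability one (w.p.1) to a saddle point when the payoffs have finite variances. Recent work on this model gives rates for bounded payoffs ([3], [4], [5]), and regularized learning in continuous games is studied in [6]. Heavy-tailed noise has been treated for games with a unique equilibrium [7] and for stochastic approximation ([8], [9]).

These results do not tell us which assumptions convergence to a saddle point requires. We first remove the variance assumption from the main theorem of [1], without changing the algorithm (Theorem 1). We then prove three characterizations, which to our knowledge are new.

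* A class of games defined by tail bounds can be learned by *some* rule if and only if its tails share a superlinear moment. The algorithm of [1] then learns it. Thus no rule tolerates a wider class of tails, even one that sees both players' choices (Theorem 2).
* With finite means alone, the players can always approach the set of saddle points. They can converge to a point throughout a class of matrices if and only if a saddle point can be selected continuously on that class (Theorem 3).
* For parameters that are powers of $n$, we find the exact region of convergence for each order of moment (Theorem 4).

We do not improve the known rates for bounded payoffs.

The proof of Theorem 1 builds on the supermartingale argument of [1]. Trading moments against step sizes is familiar in stochastic approximation (see [8]). The impossibility proofs hide a change of mean in a rare event, as Bahadur and Savage [10] did. Their closest predecessor is the work of Dembo and Peres [11], who used category arguments and found that first moments and higher moments lead to different criteria for testing a mean. Theorem 4 uses the method of perturbed Lyapunov functions (see [12]).

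## 2. Formulation of the game

Players I and II have $m\ge2$ and $l\ge2$ pure strategies. A *game* assigns to each pair $(i,j)$ a law of the payoffs $(\xi,\eta)$. We assume only that these are integrable and that

$$\mathrm E[\xi\mid i,j]=-\mathrm E[\eta\mid i,j]=r_{ij}.$$

Put $A=(r_{ij})$ and $\zeta=1+|\xi|+|\eta|$. A pair $(p^*,q^*)$ of mixed strategies is a *saddle point* if $p^TAq^*\le p^{*T}Aq^*\le p^{*T}Aq$ for all $p,q$. The saddle points form a nonempty compact convex set, the product of the two sets of optimal strategies.

At stage $n\ge1$ the players draw $i$ and $j$ independently according to $z[n-1]=(p[n-1],q[n-1])$. They then receive a fresh sample of the corresponding payoffs. A *learning rule* determines $z[n]$ measurably from the first $n$ stages and from independent randomization, without knowledge of the laws. It is *payoff-based* if each player uses only his own choices and payoffs.

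If $z[n]$ converges w.p.1, or merely in law, to a possibly random saddle point, then by convexity

$$\mathrm E\,z[n]\ \text{ converges to a saddle point.}\tag{1}$$

The impossibility results of Section 5 exclude even (1).

We write $\mathrm E_n$ for expectation given the first $n-1$ stages, and $\Delta X_n=X_n-X_{n-1}$. The Euclidean norm is $\|\cdot\|$. Constants $C$ do not depend on $n$ and may change from line to line.

## 3. Regularization of the game

Let $\hat\varepsilon=\min(1/m,1/l)$, and let $S^k_\varepsilon$ be the set of probability vectors in $\mathbb R^k$ whose coordinates are all at least $\varepsilon$. For $0<\varepsilon<\hat\varepsilon$ and $\delta>0$, the function

$$p^TAq-\tfrac\delta2\left(\|p\|^2-\|q\|^2\right)$$

is strictly concave in $p$ and strictly convex in $q$. It therefore has a unique saddle point $z^*(\varepsilon,\delta)$ on $S^m_\varepsilon\times S^l_\varepsilon$. Passing to the limit in the saddle inequalities shows that every limit point of $z^*(\varepsilon,\delta)$ as $\varepsilon,\delta\to0$ is a saddle point of $A$. We need two further properties, of which the first is standard.

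**LEMMA 1.** *Let $(\bar p,\bar q)=z^*(\varepsilon,\delta)$. For $z=(p,q)\in S^m_\varepsilon\times S^l_\varepsilon$,*

$$\langle p-\bar p,\,Aq-\delta p\rangle+\langle q-\bar q,\,-A^Tp-\delta q\rangle\le-\delta\|z-z^*(\varepsilon,\delta)\|^2 .$$

PROOF. The left side minus the right side equals $\langle p-\bar p,A\bar q-\delta\bar p\rangle+\langle q-\bar q,-A^T\bar p-\delta\bar q\rangle$. Both terms are nonpositive by the first-order optimality conditions. ∎

**LEMMA 2.** *For any $c,r>0$, each coordinate of $z^*(c\delta^r,\delta)$ is monotone in $\delta$ on some interval $(0,\delta')$.*

PROOF. A pair $(p,q)$ equals $z^*(\varepsilon,\delta)$ if and only if, for some nonempty index sets $I,J$ and numbers $u,v$, it satisfies the equations

$$\begin{gathered}(Aq)_i-\delta p_i=u\ \ (i\in I),\qquad p_i=\varepsilon\ \ (i\notin I),\qquad \textstyle\sum p_i=1,\\ (A^Tp)_j+\delta q_j=v\ \ (j\in J),\qquad q_j=\varepsilon\ \ (j\notin J),\qquad \textstyle\sum q_j=1\end{gathered}$$

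and, for all $i,j$, the inequalities $p_i,q_j\ge\varepsilon$, $(Aq)_i-\delta p_i\le u$ and $(A^Tp)_j+\delta q_j\ge v$.

A solution of the homogeneous equations has $\delta\|p\|^2=p^TAq=-\delta\|q\|^2$, so it vanishes. Hence for each $(I,J)$ the equations have a unique solution, which is rational in $(\varepsilon,\delta)$.

Put $\varepsilon=c\delta^r$. The coordinates of this solution, their derivatives and the slacks in the inequalities are then ratios of finite linear combinations of real powers of $\delta$. Each of them vanishes identically or has constant sign near $0$. As there are finitely many pairs $(I,J)$, one pair serves for all small $\delta$, and its coordinates are monotone. ∎

## 4. Learning algorithm

Let $u^i\in\mathbb R^m$ have $i$-th coordinate $1$ and all other coordinates $-1/(m-1)$. Define $v^j\in\mathbb R^l$ likewise. Take sequences $\gamma_n>0$, $\delta_n>0$, $\varepsilon_n\in(0,\hat\varepsilon)$ and an initial condition $z[0]\in S^m_{\varepsilon_0}\times S^l_{\varepsilon_0}$. If stage $n$ produces $i,j,\xi,\eta$, the algorithm of [1] sets

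$$\begin{aligned}p[n]&=\pi_{S^m_{\varepsilon_n}}\Big\{p[n-1]+\gamma_n\Big(\frac{\xi}{p_i[n-1]}-\delta_n\Big)u^i\Big\},\\ q[n]&=\pi_{S^l_{\varepsilon_n}}\Big\{q[n-1]+\gamma_n\Big(\frac{\eta}{q_j[n-1]}-\delta_n\Big)v^j\Big\}.\end{aligned}\tag{2}$$

Here $\pi_S$ is the Euclidean projection. In this section we use only that $\pi_S\{x\}\in S$ and $\|\pi_S\{x\}-y\|\le\|x-y\|$ for $y\in S$. Put $z^*[n]=z^*(\varepsilon_n,\delta_n)$ and

$$\kappa_n=\frac{\gamma_n}{\varepsilon_{n-1}},\qquad M_r[n]=\gamma_n\sum_{i,j}\mathrm E\big[\zeta\min(1,\kappa_n\zeta)^{r-1}\,\big|\,i,j\big].$$

These quantities are finite in every game.

**THEOREM 1.** *Suppose that*

(a) $\varepsilon_n\to0$, $\delta_n\to0$ *and* $\sum\gamma_n\delta_n=\infty$,

(b) $\sum\big(|\Delta\delta_n|+\|\Delta z^*[n]\|\big)<\infty$,

(c) $\displaystyle\sum\Big(M_{2k}[n]+\frac{M_2[n]^k}{(\gamma_n\delta_n)^{k-1}}\Big)<\infty$ *for some integer $k\ge1$.*

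*Then, for every initial condition, the sequence (2) converges w.p.1 and in mean square to the saddle point $\lim z^*[n]$.*

PROOF. Since $M_{2k}[n]\ge\gamma_n\min(1,\gamma_n)^{2k-1}$, we have $\gamma_n\to0$. Let $n$ be so large that $\gamma_n,\delta_n\le1$. We use the norm

$$|(p,q)|^2=\tfrac{m-1}m\|p\|^2+\tfrac{l-1}l\|q\|^2$$

and its inner product $(\cdot,\cdot)$. Put $d_n=|z[n]-z^*[n]|^2\le4$ and $X=z[n-1]-z^*[n-1]$. Let $Z$ be the increment in (2) before projection. The projection property gives

$$d_n^k\le\min(2,|X+Z|)^{2k}+C\|\Delta z^*[n]\|.\tag{3}$$

For $|X|\le2$ and every $Z$,

$$\begin{aligned}\min(2,|X+Z|)^{2k}\le{}&|X|^{2k}+2k|X|^{2k-2}(X,Z)\\&+C|X|^{2k-2}\min(|Z|,|Z|^2)+C\min(|Z|,|Z|^{2k}).\end{aligned}\tag{4}$$

For $|Z|\le1$ this follows from Taylor's formula. For $|Z|>1$ the last term is $C|Z|$, which dominates both the left side and the linear term.

If $x\in\mathbb R^m$ has coordinate sum zero, then $\frac{m-1}m\langle x,u^i\rangle=x_i$, and similarly for $v^j$. Hence, writing $(p,q)=z[n-1]$ and using Lemma 1,

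$$\mathrm E_n(X,Z)=\gamma_n\big\langle X,\,(Aq-\delta_np,\,-A^Tp-\delta_nq)\big\rangle\le-\gamma_n\delta_nd_{n-1}+C|\Delta\delta_n|.\tag{5}$$

Next, $|Z|\le\gamma_n\zeta(1/p_i+1/q_j)\le2\kappa_n\zeta$, and the pair $(i,j)$ has probability $p_iq_j$. Therefore, for $r\ge2$,

$$\mathrm E_n\min(|Z|,|Z|^r)\le2^rM_r[n].\tag{6}$$

Finally, distinguishing whether or not $CM_2[n]\le\gamma_n\delta_nd$, we have for $d\ge0$

$$Cd^{k-1}M_2[n]\le\gamma_n\delta_nd^k+C^kM_2[n]^k/(\gamma_n\delta_n)^{k-1}.$$

Combining this with (3)–(6) gives

$$\mathrm E_nd_n^k\le(1-\gamma_n\delta_n)d_{n-1}^k+s_n,$$

where $s_n\ge0$ is deterministic, and summable by (b) and (c).

Thus $d_n^k+\sum_{t>n}s_t$ is a nonnegative supermartingale, so $d_n$ converges w.p.1. Taking expectations and summing gives $\sum\gamma_n\delta_n\mathrm E d_{n-1}^k<\infty$. By (a), the limit of $d_n$ is zero. By (b), $z^*[n]$ converges, and its limit is a saddle point by Section 3. Mean square convergence follows from boundedness. ∎

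Theorem 1 contains Theorem 1 of [1]. With finite variances, $M_2[n]\le C\gamma_n^2/\varepsilon_{n-1}$, so condition (e) of [1] gives our (c) with $k=1$. Conditions (a)–(c) of [1] give our (a). Conditions (f)–(h) of [1], with Lemma 2 of that paper, give our (b).

As an example, take $\gamma_n=1/n$ and $\varepsilon_n=\delta_n=\hat\varepsilon/(2\log(n+2))$. Condition (a) is clear, and (b) follows from Lemma 2. Splitting the sum at $n=t^2$ gives

$$\sum_n\gamma_nt\min(1,\kappa_nt)\le Ct\log(e+t)\qquad(t\ge1).$$

So this single choice succeeds whenever $\mathrm E[\zeta\log\zeta\mid i,j]<\infty$ for all $i,j$.

## 5. Classes of games that can be learned

Let $\mathcal T$ be any nonempty family of nonnegative integrable random variables. Call a game *$\mathcal T$-dominated* if, for some $T\in\mathcal T$ and some $C\ge1$, each conditional law of $\zeta$ is stochastically smaller than that of $C(1+T)$. The players know neither $T$ nor $C$.

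**THEOREM 2.** *The following are equivalent.*

(i) *Some learning rule satisfies (1) in every $\mathcal T$-dominated $2\times2$ game with $\eta=-\xi$.*

(ii) *There is a Borel function $\Phi:[0,\infty)\to[0,\infty)$ such that $\Phi(t)/t\to\infty$ as $t\to\infty$ and $\mathrm E\Phi(T)<\infty$ for every $T\in\mathcal T$.*

(iii) *For all $m,l$ there are sequences for which (2) converges w.p.1 to a saddle point in every $\mathcal T$-dominated $m\times l$ game.*

PROOF. Clearly (iii) implies (i).

*(ii) implies (iii).* The function $\psi_\kappa(t)=t\min(1,\kappa t)$ is nondecreasing in $t$ and $\kappa$, and $\psi_\kappa(Ct)\le C^2\psi_\kappa(t)$ for $C\ge1$. Since $\Phi(t)/t\to\infty$,

$$h(\kappa)=\sup_{t\ge0}\frac{\psi_\kappa(1+t)}{1+t+\Phi(t)}\longrightarrow0\qquad(\kappa\to0).$$

In every $\mathcal T$-dominated game, $M_2[n]\le C\gamma_nh(\kappa_n)$.

Divide the stages into consecutive blocks of lengths $N_1,N_2,\dots$, chosen so that $h\big((s+1)/(\hat\varepsilon N_s)\big)\le2^{-s}$. On block $s$ put $\gamma_n=1/N_s$ and $\varepsilon_n=\delta_n=\hat\varepsilon/(s+1)$, and let $\varepsilon_0=\delta_0=\hat\varepsilon/2$. Then (a) holds, (b) follows from Lemma 2, and (c) holds with $k=1$. So Theorem 1 applies.

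*(i) implies (ii).* For an integrable function $f$ on $(0,1)$, let $\Gamma(f)$ be the game in which $\xi=-\eta$ equals $f(U)$ in row 1 and $0$ in row 2. Here $U$ is uniform on $(0,1)$. Let $a_n(f)=\mathrm Ep_1[n]$ in this game. Running two games with the same random inputs shows that

$$|a_n(f)-a_n(g)|\le n\,\mathrm P\big(f(U)\ne g(U)\big).\tag{7}$$

If $f$ is bounded, $\Gamma(f)$ is $\mathcal T$-dominated. Hence $a_n(f)\to1$ when $\int f>0$, and $a_n(f)\to0$ when $\int f<0$.

Call a step function *rational* if its finitely many values and break points are rational. Enumerate the rational step functions of integral zero as $f_1,f_2,\dots$. Let $\chi_k$ be the indicator of $(2^{-k},2^{1-k})$. Choose $n_k\ge2^k$ such that

$$s\big(a_{n_k}(f_t+s\chi_k)-\tfrac12\big)\ge\tfrac13\qquad(t\le k,\ s=\pm1),\tag{8}$$

and put $b_k=1/(6n_k)$. These numbers depend only on the rule.

Let $T\in\mathcal T$, and let $T^*$ be a nonincreasing function such that $T^*(U)$ has the law of $T$. We claim that

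$$\int_0^{b_k}T^*\le2^{-k}\quad\text{for all large }k.\tag{9}$$

Suppose the inequality fails for all $k$ in an infinite set $K$. For $k\in K$, approximation from below and rescaling give a rational step function $g_k$ with $0\le g_k\le T^*$ and $\int g_k=2^{-k}$, which vanishes outside an interval $(c_k,b_k)$ with $c_k>0$. Define

$$\varphi_0=0,\qquad\varphi_r=\varphi_{r-1}+(-1)^r(\chi_{k_r}-g_{k_r}).$$

Here $k_r\in K$ is taken so large that $\varphi_{r-1}\in\{f_1,\dots,f_{k_r}\}$ and, for $r\ge2$, that $2^{1-k_r}\le c_{k_{r-1}}$. This is possible because each $\varphi_r$ is a rational step function of integral zero.

The functions $\chi_{k_r}$ and $g_{k_r}$ live on disjoint intervals. So $\varphi=\lim\varphi_r$ satisfies $|\varphi|\le1+T^*$, and $\Gamma(\varphi)$ is $\mathcal T$-dominated. Moreover, $\varphi=\varphi_{r-1}+(-1)^r\chi_{k_r}$ outside $(0,b_{k_r})$. By (7) and (8),

$$(-1)^r\big(a_{n_{k_r}}(\varphi)-\tfrac12\big)\ge\tfrac16\quad\text{for every }r.$$

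This contradicts (1), and (9) follows.

Put $t_k=k/b_k$, which tends to infinity. For $k\ge\mathrm ET$, Markov's inequality gives $\mathrm P(T>t_k)\le b_k$. By (9), $\mathrm E[T;\,T>t_k]\le2^{-k}$ for all large $k$. Hence $\Phi(t)=t\cdot\#\{k:t_k<t\}$ satisfies (ii). ∎

Condition (ii) fails for the family of all integrable variables. Indeed, given $\Phi$, choose increasing $t_k\ge1$ with $\Phi(t_k)\ge2^kt_k$. Put mass $2^{-k}/t_k$ at each $t_k$ and the remaining mass at $0$. Consequently *no learning rule converges to a saddle point in all games with finite means*. The next theorem describes what remains possible for such games.

**THEOREM 3.** *There is a payoff-based rule under which, in every $m\times l$ game, the distance from $z[n]$ to the set of saddle points tends to zero w.p.1. For a nonempty set $\mathcal A$ of $m\times l$ matrices, the following are equivalent.*

(i) *Some learning rule satisfies (1) in every game with $\eta=-\xi$ and $A\in\mathcal A$.*

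(ii) *There is a continuous map $s$ on $\mathcal A$ such that $s(A)$ is a saddle point of $A$.*

(iii) *Some payoff-based rule converges w.p.1 to a saddle point in every game with $A\in\mathcal A$.*

PROOF. We first construct the rule. Play proceeds in rounds $k=2,3,\dots$. At the start of round $k$ the players hold base strategies $p^0$ and $q^0$. With $\theta=1/k$ and unit vectors $e^i$, put

$$p^i=(1-\theta)p^0+\theta e^i,\qquad q^j=(1-\theta)q^0+\theta e^j .$$

Each pair $(p^i,q^j)$ with $0\le i\le m$ and $0\le j\le l$ is used for $k^{10}$ stages, in a fixed order.

Let $A_k$ be the matrix of means of $\xi$ clipped to $[-k,k]$. Then $A_k\to A$. The numbers $V_{ij}=(p^i)^TA_kq^j$ satisfy

$$(A_k)_{ij}=\theta^{-2}\big\{V_{ij}-(1-\theta)(V_{i0}+V_{0j})+(1-\theta)^2V_{00}\big\}.$$

Player I estimates $A$ by replacing each $V_{ij}$ here with the average of his clipped payoffs. By Chebyshev's inequality, an average errs by more than $k^{-3}$ with probability at most $k^{-2}$. By the Borel–Cantelli lemma, his estimates are eventually within $4/k$ of $A_k$ in each entry, so they tend to $A$ w.p.1. Player II does the same with $-\eta$.

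Fix a dense sequence $B_1,B_2,\dots$ in $\mathcal A$. After round $k$, each player takes the first of $B_1,\dots,B_k$ that is nearest to his estimate. He uses his own component of $s$ at that matrix as his next base strategy. If $A\in\mathcal A$, the chosen matrices tend to $A$. Thus (ii) implies (iii).

For the first assertion, let $\mathcal A$ consist of all matrices and let $s$ be any selection of saddle points. Every limit of optimal strategies of matrices tending to $A$ is optimal for $A$, which gives the assertion.

Since (iii) implies (i), it remains to derive (ii) from (i). Let $\mathcal X$ be the space of integrable matrix-valued functions on $(0,1)$, modulo null sets, with the metric

$$D(f,g)=\int\|f-g\|+\mathrm P\big(f(U)\ne g(U)\big).$$

It is complete, by the completeness of $L^1$ and Fatou's lemma. Each set $\mathcal X_A=\{f:\int f=A\}$ is closed.

Let $F_n(f)=\mathrm Ez[n]$ in the game $\xi=-\eta=f_{ij}(U)$. As in (7),

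$$\|F_n(f)-F_n(g)\|\le2n\,\mathrm P\big(f(U)\ne g(U)\big).$$

By (i), $F(f)=\lim F_n(f)$ exists and is a saddle point of $\int f$ whenever $\int f\in\mathcal A$. For $g\in\mathcal X$ and $u\in(0,1)$, put $g^{A,u}=g+u^{-1}(A-\int g)1_{(0,u)}$. Then

$$g^{A,u}\in\mathcal X_A,\qquad D(g,g^{A,u})\le\Big\|A-\int g\Big\|+u,\qquad\lim_{u\to0}F_n(g^{A,u})=F_n(g).\tag{10}$$

Fix $A\in\mathcal A$ and $\theta>0$. For each $N$, the functions $g\in\mathcal X_A$ satisfying

$$\|F_n(g)-F_N(g)\|\le\theta\quad\text{for all }n\ge N\tag{11}$$

form a closed set, and these sets cover $\mathcal X_A$. By Baire's theorem the union of their relative interiors is open and dense. Intersecting these unions over $\theta=1,\frac12,\frac13,\dots$ gives a dense set $\mathcal R_A\subset\mathcal X_A$.

Let $f\in\mathcal R_A$ and $\theta>0$. There are $N$ and $r>0$ such that (11) holds for all $g\in\mathcal X_A$ with $D(f,g)<r$. Now take any $g\in\mathcal X$ with $D(f,g)<r/2$. For small $u$,

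$$D(f,g^{A,u})\le2D(f,g)+u<r.$$

By (10), $g$ therefore also satisfies (11). If $\int g\in\mathcal A$, it follows that $\|F(g)-F(f)\|\le2\theta+2ND(f,g)$. Hence $F$ is continuous at $f$, even when the payoff matrix varies in $\mathcal A$.

Let $\Sigma(A)$ be the closed convex hull of $F(\mathcal R_A)$. It is a nonempty set of saddle points of $A$. Suppose $A'_k\to A$ in $\mathcal A$ and $f\in\mathcal R_A$. By (10) and density there are $f_k\in\mathcal R_{A'_k}$ with $D(f_k,f)\to0$, and so $F(f_k)\to F(f)$. Taking convex combinations and limits, we get $\operatorname{dist}(z,\Sigma(A'_k))\to0$ for every $z\in\Sigma(A)$. That is, $\Sigma$ is lower semicontinuous.

Michael's theorem [13] states that a lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection. This gives (ii). ∎

For example, (ii) holds on the set of matrices with a unique saddle point.

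## 6. The case of power sequences

We return to (2), with

$$\gamma_n=\gamma_0(n+1)^{-\alpha},\qquad\varepsilon_n=\varepsilon_0(n+1)^{-\beta},\qquad\delta_n=\delta_0(n+1)^{-\sigma},$$

where all six constants are positive. The following lemma will keep a trajectory away from the saddle point.

**LEMMA 3.** *Let $b,c,C>0$ and $r_n=Cn^{-c}$. Let $0\le a_n\le C$ and $s_n\ge0$ be deterministic. Let $(X_n)_{n\ge N}$ be adapted with $X_N\le0$, and let $\tau\ge N$ be a stopping time. Suppose that, for $N<n\le\tau$,*

$$|\Delta X_n|\le r_n\quad\text{if }X_{n-1}<b,$$

$$\mathrm E_n\Delta X_n\le-a_n+s_n\ \text{ and }\ \mathrm E_n(\Delta X_n)^2\le a_nr_n\quad\text{if }0<X_{n-1}<b.$$

*Then the probability that $X_n\ge b$ for some $n$ with $N\le n\le\tau$ is at most $C'\sum_{n>N}(s_n+n^{-2})$, where $C'$ depends only on $b,c,C$.*

PROOF. Take an integer $k\ge3$ with $c(k-1)\ge2$. Put $f(t)=(t^+)^k$ and $u=X_{n-1}$. If $u\le0$, then $f(X_n)\le r_n^k$. If $0<u<b$, Taylor's formula gives

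$$\mathrm E_nf(X_n)-f(u)\le ku^{k-1}(s_n-a_n)+k^2(u+r_n)^{k-2}a_nr_n.$$

The last term is at most $ku^{k-1}a_n$ if $u\ge k2^kr_n$, and is $O(r_n^{k-1})$ otherwise. So in all cases the expected increase of $f(X_n)$ is at most a constant times $s_n+n^{-2}$. Sum up to the earlier of $\tau$ and the first passage to $[b,\infty)$, and apply Markov's inequality. ∎

**THEOREM 4.** *Let $\rho\ge1$. If*

$$\beta+\sigma<\alpha\le1-\sigma\qquad\text{and}\qquad\rho(\alpha-\beta)\ge1-\beta,\tag{12}$$

*then (2) converges w.p.1 to a saddle point, from every initial condition, in every game with $\hat\varepsilon>\varepsilon_0$ and finite $\rho$-th moments.*

*If (12) fails and $\varepsilon_0<1/3$, there is a $2\times3$ game with $\eta=-\xi$, finite $\rho$-th moments and a unique saddle point in which, from some initial condition, (2) converges to that point with probability less than one.*

PROOF. *Sufficiency.* Condition (a) is clear, and (b) follows from Lemma 2. Put $\rho_*=(1-\beta)/(\alpha-\beta)$, so that $1<\rho_*\le\rho$. For $r>\rho_*$ and $t\ge1$, splitting the sum at $n_t=t^{1/(\alpha-\beta)}$ gives

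$$\sum_n\gamma_nt\min(1,\kappa_nt)^{r-1}\le Ct\,n_t^{1-\alpha}+Ct^rn_t^{1-\beta-r(\alpha-\beta)}\le Ct^{\rho_*}.$$

Thus $\sum M_r[n]<\infty$ for $r>\rho_*$. If $\rho_*<2$, then (c) holds with $k=1$. If $\rho_*\ge2$, the variances are finite and $M_2[n]\le C\gamma_n\kappa_n$. The second term in (c) is then $O(n^{-k(\alpha-\beta-\sigma)})$, so (c) holds for large $k$.

*Necessity.* Let $\xi=-\eta$, where $\eta$ is given by

$$\begin{pmatrix}G+1&G-1&\eta_1\\G-1&G+1&\eta_2\end{pmatrix}.$$

Here $G\ge10+2\delta_0$, and $\eta_1,\eta_2\ge0$ are random variables with means below $G-1$, specified later. Column 3 is strictly dominated. So the unique saddle point is $p=(\frac12,\frac12)$, $q=(\frac12,\frac12,0)$. We start from $p[0]=(\frac23,\frac13)$ and $q[0]=(\frac13,\frac13,\frac13)$.

The projection onto $S^k_\varepsilon$ of a vector $v$ with coordinate sum one has coordinates $\max(\varepsilon,v_j-t)$ for some $t\ge0$. Consequently, if a column $j\in\{1,2\}$ is drawn,

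$$q_{j'}[n]\le\max\big(\varepsilon_n,\ q_{j'}[n-1]-G\gamma_n/4\big)\qquad(j'\ne j).\tag{13}$$

Likewise $p_2[n]\le\max(\varepsilon_n,p_2[n-1]-\gamma_n)$ if $(i,j)=(2,1)$. Since $\varepsilon_n$ decreases, projection never lengthens a step.

Let $H_N$ be the event that $(i,j)=(2,1)$ at each of the first $N$ stages. It has positive probability. If $\alpha\le1$, then $\sum\gamma_n=\infty$ and $\Delta\varepsilon_n=o(\gamma_n)$. Hence, for all large $N$,

$$p_2[N]=q_2[N]=q_3[N]=\varepsilon_N\quad\text{on }H_N.\tag{14}$$

The following three cases cover every failure of (12).

*Case 1: $\alpha>1$ or $\beta>1$.* Take $\eta_1=\eta_2=0$.

Suppose $\alpha>1$. On $H_N$ we have $p_1[N]\ge\frac23$, and $\mathrm E_n|\Delta p_1[n]|\le C\gamma_n$ is summable. By Markov's inequality, for large $N$ the total later movement of $p_1$ is less than $\frac16$ with positive probability.

Suppose $\alpha\le1<\beta$. By (13) and (14), the equalities $q_2[n]=q_3[n]=\varepsilon_n$ persist after $H_N$ as long as column 1 is drawn. It is drawn forever with conditional probability $\prod_{n\ge N}(1-2\varepsilon_n)>0$, and then $q[n]\to(1,0,0)$.

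*Case 2: $\alpha,\beta\le1$, and either $\alpha\le\beta$ or $\rho(\alpha-\beta)<1-\beta$.* Choose $\rho'>\rho$ with $\beta+\rho'(\alpha-\beta)^+\le1$. Let $\mathrm P(\eta_i>t)=t^{-\rho'}$ for $t\ge1$, and take $G\ge16\,\mathrm E\eta_1$.

Call stage $n$ *low* if $q_3[n-1]\le\varepsilon_n+G\gamma_n$. Let $I_n$ be the indicator that stage $n$ is low or $q_3[n-1]>\frac12$. Drawing column 3 raises $q_3$ by at most $\gamma_n\eta/q_3[n-1]$. Together with (13), this gives

$$\mathrm E_n\Delta q_3[n]\le\gamma_n\Big(\mathrm E\eta_1-\frac G8(1-I_n)\Big)\le\frac{G\gamma_n}8\Big(I_n-\frac12\Big).$$

Multiply by the nonincreasing weights $1/((n+1)\gamma_n)$, take expectations and sum by parts. Since $0\le q_3\le1$,

$$\sum_{n\le N}\frac{\mathrm EI_n}{n+1}\ge\frac12\log N-C.$$

After division by $\log N$, bounded convergence shows that $\sum I_n/n=\infty$ with positive probability.

Suppose that $q_3[n]\to0$ w.p.1. Then, with positive probability, the sum of $1/n$ over the low stages diverges. At a low stage, consider the event that column 3 is drawn and

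$$\eta\ge(\varepsilon_n+G\gamma_n)(\gamma_n^{-1}+\delta_n).$$

The right side is $O(n^{(\alpha-\beta)^+})$, so this event has conditional probability at least $c/n$ for some $c>0$. On it, the third coordinate increases by at least $1$ before projection and becomes the largest. Hence $q_3[n]\ge\frac13$. By the conditional Borel–Cantelli lemma this happens infinitely often with positive probability, a contradiction.

*Case 3: $\beta<\alpha\le1$, and either $\alpha\le\beta+\sigma$ or $\alpha+\sigma>1$.* Let $\eta_2=3$. Let $\eta_1$ equal $G^2$ with probability $G^{-2}$ and $0$ otherwise. We shall show that the rare draws of column 3 drive the other coordinates away from the saddle point.

At each index put

$$x=p_1-p_2,\qquad y=q_1-q_2-\varepsilon,\qquad w=q_3-\varepsilon,\qquad Q=3x^2+4y^2 .$$

Convergence to the saddle point implies $Q_n\to0$. Define

$$g(x)=G-2+x,\qquad h(x)=\frac{12x}{g(x)},\qquad R(x)=\frac{G^2(1+x)+9(1-x)}2,\qquad\lambda=6G.$$

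Given $p$, the payoff $\eta$ in column 3 has mean $2-x$ and second moment $R(x)$. As $G\to\infty$, we have $hR/\lambda\to x+x^2$ uniformly on $[-1,1]$. Fix $G\ge10^4$ so large that

$$|h(x)R(x)/\lambda-x-x^2|\le10^{-4}\qquad(|x|\le1).\tag{15}$$

If $\alpha\le\beta+\sigma$, then $\delta_n/\kappa_n$ is bounded, and we also require $10^{-3}\lambda\ge1+2\sup_n\delta_n/\kappa_n$.

In the estimates at stage $n$, unindexed state variables have index $n-1$, while $\gamma,\delta,\kappa$ have index $n$. The symbols $O$ and $o$ are uniform over the states considered and may depend on $G$. Put

$$\omega_n=n^{-3(\alpha-\beta)/4},\qquad e_n=|\Delta\varepsilon_n|+|\kappa_{n+1}-\kappa_n|.$$

Then $\sum e_n<\infty$, and

$$e_n=o(\gamma),\quad1/n=O(\gamma),\quad\gamma=o(\kappa),\quad\kappa=o(\omega_n),\quad\omega_n^2=o(\kappa).$$

The payoffs are bounded. So each step, before or after projection, has length $O(\kappa)$ and conditional second moment $O(\gamma\kappa)$. Let $W$ be the increment of $q_3$ before projection. From (2),

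$$\mathrm E_nW=-\gamma g(x)+O(\gamma\delta).\tag{16}$$

*Step 1: $w$ stays small.* Put $X_n=w_n/\omega_n-1$. If $X_{n-1}<1$, then $\Delta X_n=\Delta w/\omega_n+O(1/n)$. If also $X_{n-1}>0$ and $n$ is large, then $q_3+W>\varepsilon_n$, so $\Delta w\le W+e_n$. By (16),

$$\mathrm E_n\Delta X_n\le-\gamma/\omega_n,\qquad\mathrm E_n(\Delta X_n)^2=O(\gamma\kappa/\omega_n^2).$$

Let $\tau$ be the first $n\ge N$ with $w_n\ge2\omega_n$. Apply Lemma 3 with $b=1$, $a_n=\gamma_n/\omega_n$, $s_n=0$ and $c=(\alpha-\beta)/4$. In view of (14),

$$\mathrm P(\tau<\infty\mid H_N)\to0\qquad(N\to\infty).\tag{17}$$

*Step 2: an outward drift.* Define

$$L_n=Q_n+h(x_n)w_n^2-\lambda\kappa_{n+1}\Big(\frac{y_n}3+\frac{x_ny_n}6+\frac{w_n}G\Big).$$

At every state, $\Delta L_n=O(\kappa)$. Consider a large $n$ with $w<2\omega_{n-1}$ and $0.02<L_{n-1}<0.03$. Then $0.01\le Q\le0.04$. Hence $|x|\le0.12$, $|y|\le0.1$ and $p_1,p_2,q_1,q_2\ge0.4$.

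The projection therefore changes neither $p$ nor $q_1-q_2$, and

$$w_n=(w+W+|\Delta\varepsilon_n|)^+ .$$

Also $\Delta x,\Delta y=O(\gamma)$, and $W\ge-C_1\gamma$ for a constant $C_1$. Direct calculation from (2) gives

$$\mathrm E_n\Delta x=4\gamma(w-y)-2\gamma\delta x,\qquad\mathrm E_n\Delta y=3\gamma x-\tfrac32\gamma\delta(q_1-q_2)+O(e_n).\tag{18}$$

Since $\Delta Q\ge6x\Delta x+8y\Delta y$, it follows that

$$\mathrm E_n\Delta Q\ge24\gamma xw-\gamma\delta-Ce_n.\tag{19}$$

Put $\theta=\varepsilon_{n-1}/q_3\in(0,1]$. Then

$$\mathrm E_nW^2=\gamma^2R(x)/q_3+O(\gamma^2)=\gamma\kappa\theta R(x)+O(\gamma^2).$$

Because $W\ge-C_1\gamma$, we have $w_n^2=(w+W)^2+O(e_n+\gamma^2)$. Moreover $w_n^2\,\Delta h(x)=O(\omega_n^2\gamma)=o(\gamma\kappa)$. With (16), these give

$$\mathrm E_n\Delta\big(h(x)w^2\big)=-24\gamma xw+\gamma\kappa\theta h(x)R(x)+O(e_n)+o(\gamma\kappa+\gamma\delta).\tag{20}$$

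By (15) and $|x|\le0.12$, we have $|hR|\le\lambda$. Hence

$$\theta h(x)R(x)\ge\lambda\big(x+x^2-10^{-4}-(1-\theta)\big).\tag{21}$$

Next, (18) gives

$$\mathrm E_n\Delta\Big(\frac y3+\frac{xy}6\Big)=\gamma\Big(x+\frac{x^2}2-\frac{2y^2}3+o(1)\Big).\tag{22}$$

We also have

$$\mathrm E_n\Delta w\le\gamma\big(3-G(1-\theta)+o(1)\big).\tag{23}$$

Indeed, if $w>C_1\gamma$, then $\Delta w=W+O(e_n)$, and (23) follows from (16). If $w\le C_1\gamma$, then $1-\theta=w/q_3\le C_1\kappa=o(1)$, while $\mathrm E_n\Delta w\le\mathrm E_nW^++e_n\le3\gamma+e_n$.

When (19)–(23) are combined, the terms in $xw$, in $x$ and in $1-\theta$ cancel. For large $n$ we are left with

$$\begin{aligned}\mathrm E_n\Delta L_n&\ge\lambda\gamma\kappa\Big(\frac Q6-10^{-4}-\frac3G-o(1)\Big)-2\gamma\delta-Ce_n\\&\ge10^{-3}\lambda\gamma\kappa-2\gamma\delta-Ce_n .\end{aligned}$$

If $\alpha\le\beta+\sigma$, the term $2\gamma\delta$ is absorbed by the choice of $G$. If $\alpha+\sigma>1$, it is summable. In both cases

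$$\mathrm E_n\Delta L_n\ge\gamma\kappa-s_n$$

for a deterministic summable sequence $s_n\ge0$. Finally, $\Delta L_n=O(\gamma+\omega_n|\Delta w|)$, so

$$\mathrm E_n(\Delta L_n)^2=\gamma\kappa\cdot O(\varepsilon_{n-1}+\omega_n^2).$$

*Step 3: conclusion.* By (14), the value of $L_N$ on $H_N$ tends to $7$. Apply Lemma 3 to $X_n=0.03-L_n$, with the stopping time $\tau$, $b=0.01$, $a_n=\gamma_n\kappa_n$ and $c=\min(\beta,\alpha-\beta)$. Together with (17), it shows that

$$\mathrm P\big(\tau=\infty\text{ and }L_n>0.02\text{ for all }n\ge N\ \big|\ H_N\big)\to1 .$$

On this event $\liminf Q_n\ge0.02$. Since $\mathrm P(H_N)>0$, convergence fails with positive probability. ∎

For comparison, [1] obtains convergence w.p.1 for $\rho=2$ when $\beta\ge\sigma$, $\alpha+\sigma\le1$ and $2\alpha-\beta>1$. By Theorem 4, the condition $\beta\ge\sigma$ is unnecessary, and the region (12) is nonempty exactly when $\rho>1$. For payoffs with all moments, convergence w.p.1 holds throughout $\beta+\sigma<\alpha\le1-\sigma$. This contains the whole region in which [1] obtains convergence in mean square.
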